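# THE EXACT PRICE OF SPLIT-AND-CONQUER IN SPARSE GENERALIZED LINEAR MODELS

Claude

*Autonomous unpublished manuscript*

**Summary.** How much is lost when $n$ observations are cut into $K$ subsets and each subset is summarized only once? We answer this question with exact constants for generalized linear models with $p$ independent Gaussian covariates and $s$ nonzero coefficients. The answer is governed by $\rho=2Ks\log(p/s)/n$. It is the same for all summaries that are much longer than $p$ bits and much shorter than the subset itself. In linear regression with a sufficiently large overall signal, the smallest coefficient that permits sign recovery is multiplied by exactly $e^{\rho/2}$. The minimax squared error is unchanged if $\rho\le1$, and is multiplied by $e^{\rho-1}/\rho$ if $\rho>1$. Thus splitting is free for estimation precisely up to $K=n/\{2s\log(p/s)\}$. We obtain the corresponding formulas for every canonical model with a bounded variance function, including logistic regression. For linear regression we also find the recovery threshold when the summary is proportional in length to the data, and we show that square-root Lasso fits attain the minimax error when $\rho<1$.

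**Key Words** Communication constraints, Distributed computing, Generalized linear models, Minimax risk, Sign consistency

## 1. Introduction

Let $(x_i,y_i)$, $i=1,\dots,n$, be independent, with $x_i\sim N(0,\mathbf I_p)$. Given $x_i$, let the response have density

$$f(y\mid\theta_i)=\exp\{y\theta_i-b(\theta_i)\},\qquad \theta_i=x_i^T\beta, \tag{1}$$

with respect to a fixed measure. The vector $\beta$ has at most $s$ nonzero entries. The data are held in $K$ subsets of size $m=n/K$.

Chen and Xie (2014) proposed fitting a penalized regression on each subset, selecting variables by a vote, and taking a weighted average of the fits. They asked under what conditions the combined result is as good as an analysis of the entire data. Their equivalence theorem requires $Ks=o(\sqrt n)$ and coefficients much larger than $\sqrt{Ks/n}$, so that each subset can find the model alone. This leaves open which part of the price is due to their method and which part is due to splitting itself. We determine the second part.

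A heuristic calculation for linear regression with unit noise variance explains the answer. To detect a small coefficient, an analysis of the entire data correlates its column with the residual left by the large coefficients. A single subset must use its own residual. If it fails to explain a part of $\beta$ of squared length $v$, each observation supplies information $1/(1+v)$ instead of $1$. Now $m$ observations carry at most $(m/2)\log(1+v)$ nats about such a part, whereas locating $s$ variables takes $s\log(p/s)$ nats. A signal can therefore stay hidden from every subset as long as

$$\log(1+v)<\rho,\qquad \rho=2s\log(p/s)/m .$$

This suggests an efficiency of $e^{-\rho}$.

The main difficulty is to show that no other summary does better. After the summaries are pooled, the hidden signal is easy to estimate, and one might hope to remove its effect using compressed columns or a sketch of the Gram matrix. We prove that this is impossible with $o(mp)$ bits per subset. We also give a procedure, using little more than order $p$ bits, that attains the bound. The resulting inflation of the minimal signal is $e^{\rho/2}=(p/s)^{Ks/n}$, in place of Chen and Xie's $\sqrt K$.

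The closest upper bounds are those of Lee et al. (2017) and Battey et al. (2018). They average debiased Lasso estimators and recover the rate of the entire data for $K$ up to order $\{n/(s^2\log p)\}^{1/2}$. They allow an unknown design covariance, which we do not. Fonseca and Nadler (2023) analyze votes with fewer than $p$ bits. Rosenblatt and Nadler (2016) and Dobriban and Sheng (2021) compute the efficiency of particular averaging estimators in models without sparsity. For arbitrary procedures in sparse regression, Braverman et al. (2016) show that order $\min(m,p)$ bits per subset are needed for the optimal rate. Such bounds concern shorter messages than ours. To our knowledge, neither the exact risk of the best procedure nor the sharp number of subsets was known.

Section 2 describes the procedure. Section 3 states the results, and Section 4 evaluates them in two models. Section 5 discusses their scope. All proofs are in the Appendix.

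## 2. Split-and-conquer with predictive scores

Fix $\kappa>0$ and a sequence $a_n\to0$ with $a_n\ge1/m$. The parameter set is

$$\Theta=\{\beta:\ \|\beta\|_0\le s,\ \ |\,\|\beta\|^2-\kappa^2|\le a_n\},$$

where $\|\cdot\|$ is the Euclidean norm. Let $\Theta(\beta_*)$ consist of those $\beta\in\Theta$ whose nonzero entries are at least $\beta_*$ in absolute value. Write $L=\log(p/s)$.

In a *one-shot procedure with budget $B$*, subset $k$ sends one message $M_k$ to a center. The message is a word of a prefix-free binary code, with expected length at most $B$ for every $\beta\in\Theta$. It may be any function of the subset's data and of a random seed known to everyone. The center sees only the messages and the seed.

We first define the information available when part of the signal is hidden. For $0\le v\le\kappa^2$, let $\theta=\omega+\xi$, where $\omega\sim N(0,\kappa^2-v)$ and $\xi\sim N(0,v)$ are independent. Draw $y$ from (1) and put $\varepsilon=y-b'(\theta)$. The predictive density and its score are

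$$f_v(y\mid\omega)=E_\xi f(y\mid\omega+\xi),\qquad \psi_v(y,\omega)=\frac{\partial}{\partial\omega}\log f_v(y\mid\omega)=E(\varepsilon\mid y,\omega).$$

With $I(\cdot\,;\cdot)$ denoting mutual information in nats, define

$$J(v)=E\psi_v^2,\qquad H(v)=I(y;\theta\mid\omega),$$

$$\mathcal I(\rho)=J(v_\rho),\qquad v_\rho=\max\{v\le\kappa^2:H(v)\le\rho/2\}. \tag{2}$$

The value $\mathcal I(0)=Eb''(\theta)$ is the ordinary Fisher information. For linear regression, $b(\theta)=\theta^2/2$, we have $J(v)=1/(1+v)$ and $H(v)=\frac12\log(1+v)$. Hence

$$\mathcal I(\rho)=\max\{e^{-\rho},\,(1+\kappa^2)^{-1}\}. \tag{3}$$

The procedure uses a constant $\eta\in(0,1/4)$ and a threshold $\lambda$. Within a subset, let $X$ be the design, $X_j$ its $j$th column and $y$ the response vector.

*Step 1: local fits.* Let $\mathcal G$ be the set of vectors $\gamma$ with $\|\gamma\|_0\le s$, $\|\gamma\|\le\kappa$ and entries in $m^{-1/2}\mathbb Z$. For each $j$, let $\hat\gamma$ maximize

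$$\sum_{i=1}^m\log f_{\kappa^2-\|\gamma\|^2}(y_i\mid x_i^T\gamma)-(1+\eta)L\|\gamma\|_0 \tag{4}$$

over $\gamma\in\mathcal G$ with $\gamma_j=0$. Let $r_j$ be the vector of scores $\psi_{\kappa^2-\|\hat\gamma\|^2}(y_i,x_i^T\hat\gamma)$, rescaled to length $\sqrt m$ unless it is zero.

*Step 2: messages.* For every $j$, send $U_j=X_j^Tr_j$ and $V_j=X_j^Ty$. Each number is rounded to an adjacent multiple of $\eta\sqrt m$, independently at random and without bias.

*Step 3: selection.* Reserve $\lceil\eta K\rceil$ subsets. Let the others contain $n'$ observations, and sum their messages to form

$$Z_j=\frac{\sum_kU_{kj}}{\sqrt{(1+\eta^2)n'}},\qquad W_j=\frac{\sum_kV_{kj}}{n'} .$$

If $|W_j|>C_1\lambda/\sqrt n$, set $\hat\sigma_j=\operatorname{sgn}W_j$. Otherwise set $\hat\sigma_j=\operatorname{sgn}(Z_j)\mathbf 1(|Z_j|>\lambda)$. Here $C_1$ is a large constant depending on $b$ and $\kappa$. Put $\hat{\mathcal A}=\{j:\hat\sigma_j\ne0\}$.

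*Step 4: estimation.* Compute $\tilde W$ in the same way as $W$, but from the reserved subsets, and set its entries outside $\hat{\mathcal A}$ to zero. Let $\hat\beta$ minimize $E_x\,b(x^T\gamma)-\gamma^T\tilde W$ over $\|\gamma\|\le\kappa+1$.

Criterion (4) is a version of the extended BIC of Chen and Chen (2008), applied to the predictive likelihood. Deleting column $j$ before fitting is the distillation device of Liu et al. (2022).

## 3. Theoretical results

All limits are taken as $n\to\infty$. We use the following conditions.

**A1** The function $b$ is finite on $\mathbb R$, and $b''$ is positive and bounded.

**A2** $s\to\infty$, $p/s\to\infty$, $K/\log p\to\infty$, and $2Ks\log(p/s)/n\to\rho\in[0,\infty)$.

**A3** $m\le p$, $B/p\to\infty$, and $B/(mp)\to0$.

The requirement $K/\log p\to\infty$ means that a coefficient barely detectable from the entire data is invisible in one subset. The inequality $m\le p$ holds automatically for large $n$ when $\rho>0$.

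### 3.1. Sign consistency

Define

$$\beta_c=\frac{\sqrt{2\log p}+\sqrt{2\log s}}{\sqrt{n\,\mathcal I(\rho)}} .$$

A sign error is an index $j$ with $\hat\sigma_j\ne\operatorname{sgn}\beta_j$, so false selections and omissions both count.

THEOREM 1. *Assume A1–A3 and fix $\delta\in(0,1)$.*

*(i) Let $\beta_*\ge(1+\delta)\beta_c$. Run the procedure of Section 2 with a sufficiently small $\eta$ and with $\lambda=(1+\eta)\sqrt{2\log p}$. Its expected number of sign errors tends to zero uniformly on $\Theta(\beta_*)$. In particular, it is sign consistent.*

*(ii) Let $\beta_*\le(1-\delta)\beta_c$. For every one-shot procedure with budget $B$, the supremum over $\Theta(\beta_*)$ of the expected number of sign errors tends to infinity.*

*(iii) Let $\beta_*\le(1-\delta)[2\log p/\{n\mathcal I(\rho)\}]^{1/2}$. For every such procedure, the infimum over $\Theta(\beta_*)$ of $P(\hat\sigma=\operatorname{sgn}\beta)$ tends to zero.*

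*For methods that see the entire data, the same thresholds hold with $\mathcal I(0)$ in place of $\mathcal I(\rho)$.*

Splitting therefore reduces the effective sample size by the factor $\mathcal I(\rho)/\mathcal I(0)$. When $\log s=o(\log p)$, parts (i) and (iii) also give a sharp threshold for the probability of exact recovery. No restriction is placed on computation in the lower bounds. They cover votes, averages of debiased estimators and all sketches of $o(mp)$ bits.

### 3.2. Estimation error

THEOREM 2. *Assume A1–A3. With the infimum taken over one-shot procedures with budget $B$,*

$$\inf_{\hat\beta}\sup_{\beta\in\Theta}E\|\hat\beta-\beta\|^2=\{1+o(1)\}\,\frac{2s\log(p/s)}n\,\max_{0\le\phi\le1}\frac{1-\phi}{\mathcal I(\phi\rho)} . \tag{5}$$

*The procedure of Section 2 with $\lambda=\sqrt{2L}$ attains (5) up to a factor that tends to one as $\eta\to0$. For estimators that see the entire data, (5) holds with the maximum replaced by $1/\mathcal I(0)$.*

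The maximum describes the least favorable signal. A fraction $\phi$ of its coefficients are large enough to be found by the center, yet hidden from each subset, where they act as noise. The others lie just below the detection threshold created by that noise.

In linear regression, the ratio of the two minimax risks tends to

$$\max_{0\le\phi\le1}(1-\phi)\min(e^{\phi\rho},1+\kappa^2).$$

For every $\kappa>0$, this equals one if and only if $\rho\le1$. It equals $e^{\rho-1}/\rho$ when $\rho>1$ and $1+\kappa^2\ge e^{\rho-1}$. In contrast, the threshold for sign recovery is preserved only when $\rho=0$. For the entire-data benchmarks in linear regression, see Su and Candès (2016) and Ndaoud and Tsybakov (2020).

### 3.3. Longer messages

Chen and Xie also discuss pooling Gram matrices. The next result shows how much can be gained from a message whose length is comparable to that of the design.

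THEOREM 3. *Consider linear regression under A2, with $m\le p$ and $B/(mp)\to R\in(0,\infty)$. Replace $\mathcal I(\rho)$ in the definition of $\beta_c$ by*

$$\mathcal I_R=1-4^{-R}\{1-\mathcal I(\rho)\}.$$

*Then part (ii) of Theorem 1 holds, and part (i) holds for the procedure described in Section 6.6.*

Each further bit per entry of the design divides the missing information by four. When $\rho>0$, no fixed number of bits per entry restores the threshold of the entire data.

### 3.4. Computing issues

Maximizing (4) requires a combinatorial search. In linear regression there is a convex substitute. Let $\lambda_0=\sqrt{2mL}$, and let $\mathsf S$ denote coordinatewise soft thresholding at $\lambda_0$. In Step 1, take $r_j$ to maximize

$$y^Tr-(\kappa+1)\|\mathsf S(X_{-j}^Tr)\|\qquad\text{over }\|r\|\le\sqrt m. \tag{6}$$

This is the dual of the square-root Lasso of Belloni et al. (2011), with the coefficients constrained to a ball.

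THEOREM 4. *Consider linear regression under A2 and A3, with $\rho<1$. If (6) is used in Step 1, the procedure still attains (5) in the sense of Theorem 2. It also satisfies Theorem 1(i) with $1-\rho$ in place of $\mathcal I(\rho)$.*

Convex local fits thus give the minimax constant of the entire data throughout the interior of the range in which any procedure satisfying A3 can give it.

## 4. Examples

### 4.1. Linear regression

Table 1 evaluates the limiting formulas; it is not a simulation. For $n=10^5$, $p=1000$ and $s=30$, which are dimensions used by Chen and Xie, the boundary $\rho=1$ corresponds to about 475 subsets.

**Table 1.** Optimal performance relative to the entire data, for $1+\kappa^2\ge e^\rho$.

| $\rho$ | 0.25 | 0.5 | 1 | 2 | 4 |
|---|---|---|---|---|---|
| Squared error, under A3 | 1 | 1 | 1 | 1.36 | 5.02 |
| Minimal signal, under A3 | 1.13 | 1.28 | 1.65 | 2.72 | 7.39 |
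| Minimal signal, $R=1$ | 1.03 | 1.05 | 1.09 | 1.13 | 1.15 |

### 4.2. Logistic regression

A binary response gives $H(\kappa^2)\le\log2$, so $v_\rho=\kappa^2$ whenever $\rho\ge2\log2$. In that case $E(\varepsilon\mid y)=4\mathcal I(0)(y-1/2)$, and hence

$$\mathcal I(\rho)/\mathcal I(0)=4Eb''(\theta).$$

For large $\kappa$ this efficiency is asymptotic to $4/(\kappa\sqrt{2\pi})$. Strong predictors can therefore make the search for weak ones arbitrarily inefficient after splitting.

## 5. Discussions

The lower bounds apply to every model class containing the independent Gaussian design, even when $s$ and $\kappa$ are known. The matching upper bounds use that design and that knowledge. An unknown covariance may add a further cost, which we have not studied.

We also do not know whether polynomial-time local fits can attain information $e^{-\rho}$ rather than $1-\rho$. The minimax squared error for the longer messages of Theorem 3 remains to be determined.

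## 6. Appendix

Constants $C,c$ depend only on $b$ and $\kappa$ unless stated otherwise. Quantities that are held fixed, such as $\eta$, may enter the order symbols. Condition A2 implies

$$m\to\infty,\qquad s/m\to0,\qquad m\log p/n\to0,\qquad s\log p/n\to0 .$$

Write $\mathcal A$ for the support of $\beta$, and $\beta_T$ for $\beta$ with its entries outside $T$ set to zero. Within a subset, $\varepsilon$ is the vector with entries $y_i-b'(\theta_i)$.

By A1, $b'$ is Lipschitz and $E(e^{t\varepsilon_i}\mid X)\le e^{Ct^2}$. Thus $\varepsilon_i$ and $y_i$ are uniformly sub-Gaussian. Let $G\sim N(0,1)$ and $g(t)=Eb''(tG)$. Gaussian integration by parts gives

$$E(x_iy_i)=g(\|\beta\|)\beta. \tag{7}$$

### 6.1. Regularity

LEMMA A1. *Uniformly for $0\le v\le\kappa^2+1$,*

$$|\log f_v(y\mid\omega)|\le C(1+y^2+\omega^2),\qquad|\psi_v(y,\omega)|\le C(1+|y|+|\omega|).$$

*The function $H$ is continuous and strictly increasing. The functions $J$ and $\mathcal I$ are continuous, positive and nonincreasing.*

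*Proof.* Jensen's inequality and the convexity of $b$ give

$$y\omega-Eb(\omega+\xi)\le\log f_v(y\mid\omega)\le y\omega-b(\omega)+v\{y-b'(\omega)\}^2/2 .$$

This proves the first bound. A convolution of log-concave functions is log-concave, so $\log f_v$ is concave in $\omega$. Bounding its derivative by difference quotients with step $1+|y|+|\omega|$ proves the second. These bounds give the continuity of $H$ and $J$ by uniform integrability.

For $v<v'$, write $\omega=\omega'+\xi'$ with $\xi'\sim N(0,v'-v)$ independent of $\omega'$. Then $\psi_{v'}=E(\psi_v\mid y,\omega')$, so $J(v')\le J(v)$. Also $H(v')-H(v)=I(y;\omega\mid\omega')>0$, because $E(y\mid\omega)$ is strictly increasing. Finally, $E(y\psi_v)=E(y\varepsilon)=Eb''(\theta)>0$, so $J>0$. The claims about $\mathcal I$ follow from (2). ∎

### 6.2. The local fit

LEMMA A2. *Take any sequences $\beta\in\Theta$, $j$ and $T\subset\mathcal A\setminus\{j\}$ such that $\|\beta_{T^c}\|\to0$ and $|T|/s\to\phi$. Then*

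$$\liminf E(r_j^T\varepsilon)/m\ge\{\mathcal I((1+\eta)\phi\rho)\}^{1/2}.$$

*Proof.* Let $m\ell(\gamma)$ be the sum in (4). For $A\subset\mathcal A$, put

$$v_A=\|\beta_{A^c}\|^2,\qquad \ell_A=m^{-1}\sum_i\log f_{v_A}(y_i\mid x_i^T\beta_A).$$

Extend $H$ and $J$ as constants beyond $\kappa^2$. Let $\gamma_A\in\mathcal G$ be obtained by projecting $\beta_A$ onto the ball of radius $\kappa$ and rounding toward zero. Then $\|\gamma_A-\beta_A\|\to0$ uniformly in $A$.

By Lemma A1, the log-densities and the quantities $\psi^2$ and $\psi\varepsilon_i$ are uniformly sub-exponential. Bernstein's inequality gives a uniform law of large numbers for them over any deterministic family of size $e^{o(m)}$. Their expectations are uniformly continuous functions of $v$ and of the Gram matrix of $(\gamma,\beta)$. Since $2^s=e^{o(m)}$, we obtain, uniformly in $A$,

$$\ell(\gamma_A)=\ell_A+o_p(1)=\ell_{\mathcal A}-H(v_A)+o_p(1). \tag{8}$$

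For $\gamma\in\mathcal G$, let $A$ be the part of its support inside $\mathcal A$, and let $d$ be the size of the part outside. Given the covariates in the support of $\gamma$, the density of $y_i$ is $f_{v_A}(\cdot\mid x_i^T\beta_A)$. Therefore $E\exp[m\{\ell(\gamma)-\ell_A\}]=1$.

By a volume comparison, each support carries at most $(Cm/s)^{s/2}=e^{o(m)}$ grid points. Also $\binom pd\le e^{dL+s}$. Hence at most $e^{dL+o(m)}$ candidates have a given $d$. Markov's inequality and a union bound yield, uniformly on $\mathcal G$,

$$\ell(\gamma)\le\ell_A+dL/m+o_p(1). \tag{9}$$

Let $\hat A$ and $\hat d$ correspond to $\hat\gamma$. Comparing (4) at $\hat\gamma$ and at $\gamma_{\hat A}$ gives

$$\ell(\hat\gamma)\ge\ell_{\hat A}+(1+\eta)\hat dL/m-o_p(1).$$

Together with (9), this implies $\hat dL=o_p(m)$ and $\ell(\hat\gamma)=\ell_{\hat A}+o_p(1)$. Comparing instead with $\gamma_T$, and using (8), gives

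$$H(v_{\hat A})\le(1+\eta)\phi\rho/2+o_p(1). \tag{10}$$

Because $\hat dL=o_p(m)$, the vector $\hat\gamma$ lies in a deterministic family of size $e^{o(m)}$ with probability tending to one. The uniform law therefore applies at $\hat\gamma$. In particular, the Kullback–Leibler divergence between the two laws of $(x,y)$ with conditional densities

$$f_{v_{\hat A}}(\cdot\mid x^T\beta_{\hat A})\quad\text{and}\quad f_{\kappa^2-\|\hat\gamma\|^2}(\cdot\mid x^T\hat\gamma)$$

is $o_p(1)$. So is their Hellinger distance.

Under both laws, $u^Txy$ has bounded second moment for all unit vectors $u$. By Cauchy–Schwarz, the two means of $xy$ differ by $o_p(1)$ in norm. As in (7), these means are $g(\|\beta\|)\beta_{\hat A}$ and $g(\kappa)\hat\gamma$. Thus $\|\hat\gamma-\beta_{\hat A}\|=o_p(1)$.

It follows that the sample means of $\psi^2$ and $\psi\varepsilon_i$ at $\hat\gamma$ both equal $J(v_{\hat A})+o_p(1)$. Hence $r_j^T\varepsilon/m=J(v_{\hat A})^{1/2}+o_p(1)$. Now use (10). We may take expectations because $|r_j^T\varepsilon|/m\le\|\varepsilon\|/\sqrt m$, which is bounded in $L^2$. ∎

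### 6.3. Upper bounds in Theorems 1 and 2

*The messages.* Given $(X_{-j},y)$, the entries $x_{ij}$ are independent. Up to a constant, their log-densities are

$$-x^2/2+y_i\beta_jx-b\Big(\sum_{l\ne j}x_{il}\beta_l+\beta_jx\Big).$$

Integration by parts gives $E(x_{ij}\mid X_{-j},y)=\beta_jE(\varepsilon_i\mid X_{-j},y)$. A density whose logarithm has second derivative at most $-1$ has variance at most one (Brascamp and Lieb, 1976). Applying this to all exponential tilts shows that the centered $x_{ij}$ are conditionally sub-Gaussian with variance proxy one.

Since $r_j$ is a function of $(X_{-j},y)$, we obtain

$$U_j=\beta_jQ_j+\text{noise},\qquad Q_j=E(r_j^T\varepsilon\mid X_{-j},y). \tag{11}$$

The noise, including the rounding error, is conditionally sub-Gaussian with variance proxy $(1+\eta^2)m$. The variable $Q_j/m$ has bounded sub-Gaussian norm, because $\|\varepsilon\|/\sqrt m$ does.

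In particular, $E\|U\|^2+E\|V\|^2\le C(mp+m^2)\le Cmp$. An integer $z$ has a prefix-free encoding of length $O\{\log(2+|z|)\}$. By Jensen's inequality, the expected message length is at most $Cp\log(1/\eta)$, which is eventually less than $B$.

*Errors in one coordinate.* For both choices of the threshold, $\lambda\to\infty$ and $\lambda^2=O(\log p)$. By (7) and Bernstein's inequality,

$$P\{|W_j-g(\|\beta\|)\beta_j|>t\}\le2e^{-cnt^2}$$

for $t$ in a bounded range. Choose $C_1$ with $cC_1^2\ge1$. Together with (11), this gives

$$P(\hat\sigma_j\ne0)\le4e^{-\lambda^2/2}\qquad\text{if }\beta_j=0. \tag{12}$$

Let $T=\{j:|\beta_j|>C_2\lambda/\sqrt n\}$. If $C_2$ is large enough, the same inequality gives, with a smaller constant $c$,

$$P(\hat\sigma_j\ne\operatorname{sgn}\beta_j)\le2e^{-cn\beta_j^2}\le2e^{-\lambda^2}\qquad\text{for }j\in T. \tag{13}$$

To bound a supremum over $\beta$, take a sequence that nearly attains it. Pass to a subsequence along which $|T|/s\to\phi$. We have $\|\beta_{T^c}\|^2\le C_2^2s\lambda^2/n\to0$, so Lemma A2 applies uniformly to $j\in\mathcal A\setminus T$.

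The average of $Q_{kj}/m$ over subsets falls below its mean by any fixed amount with probability at most $e^{-c'K}$, for some $c'>0$. Put $\mathcal I_\eta=(1-2\eta)\mathcal I((1+\eta)\phi\rho)$. Since $(1-\eta)/(1+\eta^2)>1-2\eta$, equation (11) gives, for $j\in\mathcal A\setminus T$,

$$P(\hat\sigma_j\ne\operatorname{sgn}\beta_j)\le2e^{-\lambda^2}+e^{-c'K}+\exp\Big\{-\tfrac12\big(\sqrt{n\mathcal I_\eta}\,|\beta_j|-\lambda\big)_+^2\Big\}. \tag{14}$$

*Proof of Theorem 1(i).* For small $\eta$, we have $\sqrt{n\mathcal I_\eta}\,\beta_*-\lambda\ge(1+\eta)\sqrt{2\log s}$. Summing (12)–(14) bounds the expected number of errors by

$$4p^{-2\eta}+2sp^{-2}+se^{-c'K}+s^{-2\eta},$$

which tends to zero. ∎

*Upper bound in Theorem 2.* Now $\lambda^2=2L$, so (12) gives $E|\hat{\mathcal A}|\le5s$. Put $\Delta=\|\beta_{\hat{\mathcal A}^c}\|$.

By (13), each $j\in T$ contributes $O(1/n)$ to $E\Delta^2$. By (14), each $j\in\mathcal A\setminus T$ with $\sqrt{n\mathcal I_\eta}|\beta_j|\ge(1+\eta)\lambda$ contributes $o(L/n)$. Every other coordinate contributes at most $\beta_j^2$. Therefore

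$$E\Delta^2\le\frac{2sL}n\Big\{(1+\eta)^2\frac{1-\phi}{\mathcal I_\eta}+o(1)\Big\}. \tag{15}$$

Similarly, $E\Delta^4\le s\sum_j\beta_j^4P(j\notin\hat{\mathcal A})=O\{(sL/n)^2\}$.

The function $E_xb(x^T\gamma)$ is strongly convex on the ball in Step 4, with a modulus free of $p$. Its gradient is $g(\|\gamma\|)\gamma$. Moreover, $tg(t)=E\{Gb'(tG)\}$ is Lipschitz, and $\|\beta\|-\|\beta_{\hat{\mathcal A}}\|\le C\Delta^2$. Hence

$$\|\hat\beta-\beta_{\hat{\mathcal A}}\|\le C\|\tilde W-g(\|\beta_{\hat{\mathcal A}}\|)\beta_{\hat{\mathcal A}}\|\le C\|\tilde W-g(\|\beta\|)\beta_{\hat{\mathcal A}}\|+C\Delta^2 .$$

The reserved subsets are independent of $\hat{\mathcal A}$, so the last norm has second moment $O\{s/(\eta n)\}=o(sL/n)$. Thus (15) also bounds $E\|\hat\beta-\beta\|^2$. Maximize over $\phi$ and let $\eta\to0$. ∎

Given the entire data, split them anew into $K^\circ$ subsets with $K^\circ/K\to0$ and $K^\circ/\log p\to\infty$, discarding any remainder. This gives both upper bounds with $\rho=0$. Condition A3 was used only to count bits.

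### 6.4. The information in a message

*The prior.* Fix $\phi\in[0,1)$ and a positive sequence $\mu=O(\sqrt{\log p/n})$. If $\phi\rho>0$, fix $v\in(0,v_{\phi\rho})$ and put $s_1=\lfloor\phi s\rfloor$. Then $v<\kappa^2$ and $H(v)<\phi\rho/2$. If $\phi\rho=0$, put $v=0$ and $s_1=0$. Let $s_2=s-s_1-1$.

Set aside coordinate 1 and $s_1$ disjoint groups of $N=\lfloor p/(sL)\rfloor$ coordinates each. Note that $\log N\sim L$. Construct $\beta$ as follows.

1. In each group, independently, give one uniformly chosen coordinate the value $\sqrt{v/s_1}$. Call the resulting vector $\zeta$.
2. Among the coordinates not set aside, choose a uniform set $S_0$ of size $s_2-1$, and give its members the value $\mu$. Let $\mathcal N$ be the set of those remaining, so that $|\mathcal N|\sim p$.
3. Choose $\beta_1>0$ so that $\|\beta\|=\kappa$. All other entries are zero.

Finally, draw $j$ uniformly from $\mathcal N$. For large $n$, both $\beta$ and $\beta+\mu e_j$ belong to $\Theta(\mu)$, where $e_j$ is the $j$th unit vector.

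Consider one subset generated from $\beta$. Put $\omega_i=x_i^T(\beta-\zeta)$, $\psi_i=\psi_v(y_i,\omega_i)$ and $w=\varepsilon-\psi$. Let $\mathcal D$ consist of the seed, $S_0$, $y$ and all columns outside $\mathcal N$. Then $\psi$ is a function of $\mathcal D$. Define

$$\Sigma=E(ww^T\mid\mathcal D),\qquad\nu=Ew_1^2,$$

so that $E\operatorname{tr}\Sigma=m\nu$.

We show that $\Sigma$ cannot be concentrated in $o(m)$ directions. For this purpose introduce auxiliary observations $z_i=\sqrt t\,b'(\theta_i)+G_i$, with independent standard normal $G_i$, and let $\iota(t)=I(\theta_1;z_1\mid y_1,\omega_1)$.

For any $Y$ of finite variance, $I(Y;\sqrt tY+G)$ is at most $t\operatorname{var}(Y)/2$, and equals $t\operatorname{var}(Y)/2+o(t)$ as $t\to0$ (Guo et al., 2005, Lemma 1). Applying this conditionally, with dominated convergence, gives

$$2\iota(t)/t\to\nu\qquad\text{as }t\to0. \tag{16}$$

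The vector $\zeta$ is a sparse superposition codeword (Joseph and Barron, 2012). The next proof is close in spirit to the all-or-nothing analysis of Reeves et al. (2019). Eldan (2020) uses auxiliary Gaussian observations to control a conditional covariance.

LEMMA A3. *If $v>0$ and $t>0$ is fixed and small enough, then*

$$E\log\det(\mathbf I+t\Sigma)\ge2m\,\iota(t)-o(m).$$

*Proof.* Condition on $S_0$. In this proof, $X$ denotes the columns outside $\mathcal N$. Given $\mathcal D$, the vector $z$ is a translate of $-\sqrt t\,w$ plus standard Gaussian noise. The Gaussian maximum entropy inequality gives

$$\tfrac12E\log\det(\mathbf I+t\Sigma)\ge I(\zeta;z\mid\mathcal D)=I(\zeta;y,z\mid X)-I(\zeta;y\mid X). \tag{17}$$

Replacing the mixture density of $y$ given $X$ by $\prod_if_v(y_i\mid\omega_i)$ shows that $I(\zeta;y\mid X)\le mH(v)$.

Write $O_i=(y_i,z_i)$. For a set $T$ of groups, let $h_{T,i}$ be the conditional density of $O_i$ given $\omega_i$ and the contributions to $\theta_i$ of the groups in $T$, evaluated at $O_i$. Put $I_T=E\log(h_{T,1}/h_{\emptyset,1})$. When $T$ contains all the groups, this equals $I_*=H(v)+\iota(t)$. If $h(O\mid X)$ is the mixture density over $\zeta$, then

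$$I(\zeta;O\mid X)=mI_*-\Omega,\qquad \Omega=E\log\frac{h(O\mid X)}{\prod_ih_{\emptyset,i}} .$$

By (17), it remains to prove that $\Omega=o(m)$.

Condition on $\zeta$, $O$ and the columns in $\mathcal A$. The candidates $\zeta'$ that agree with $\zeta$ exactly on the groups in $T$ have prior mass at most $N^{-|T|}$. The likelihood of each, averaged over the unused columns, is $\prod_ih_{T,i}$. Put $\Lambda_T=\sum_i\log(h_{T,i}/h_{\emptyset,i})$. For $0<\alpha\le1$, Jensen's inequality and the subadditivity of $x^\alpha$ give

$$\Omega\le E\log\sum_TN^{-|T|}e^{\Lambda_T}\le\frac1\alpha\log\sum_TN^{-\alpha|T|}Ee^{\alpha\Lambda_T}.$$

The summands of $\Lambda_T$ are independent and uniformly sub-exponential. Indeed, the quadratic bound of Lemma A1 extends to $\log h_{T,i}$: use Jensen's inequality from below and the boundedness of the normal density from above. Thus $Ee^{\alpha\Lambda_T}\le\exp\{m(\alpha I_T+C\alpha^2)\}$ for small $\alpha$.

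The group contributions $\xi_1,\dots,\xi_{s_1}$ to $\theta_1$ are independent and enter symmetrically. Hence

$$I(\xi_l;O_1\mid\omega_1,\xi_1,\dots,\xi_{l-1})=I(\xi_l;O_1,\xi_1,\dots,\xi_{l-1}\mid\omega_1)$$

is nondecreasing in $l$. It follows that $I_T\le|T|I_*/s_1$.

For small $t$ we have $I_*<\phi\rho/2=\lim s_1\log N/m$. So, for large $n$, $mI_T\le|T|\log N$ for every $T$. We conclude that $\Omega\le s\log2/\alpha+C\alpha m$. Take $\alpha=\sqrt{s/m}$. ∎

Given $\beta$, $j$ and the seed, the Fisher information about $\beta_j$ in the messages is

$$F=\sum_kF_k,\qquad F_k=E_\beta\big[\{E_\beta(X_j^T\varepsilon\mid M_k)\}^2\big],$$

where $X_j$ and $\varepsilon$ belong to subset $k$. Barnes et al. (2020) use this representation to study short messages.

LEMMA A4. *If $B=o(mp)$, then $F/n\le J(v)+o_p(1)$, where the probability refers to $\beta$, $j$ and the seed. If $v=0$, no restriction on the messages is needed.*

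*Proof.* For $v=0$, Jensen's inequality gives $F_k\le E\|\varepsilon\|^2=mJ(0)$. Suppose that $v>0$, and fix $k$.

The columns in $\mathcal N$ are standard Gaussian and independent of $(\mathcal D,\zeta)$. The message is a function of these columns and of $\mathcal D$. For $j\in\mathcal N$, set

$$\bar X_j=E(X_j\mid\mathcal D,M_k),\qquad\Gamma_j=E(\bar X_j\bar X_j^T\mid\mathcal D),\qquad\Gamma=|\mathcal N|^{-1}\sum_{j\in\mathcal N}\Gamma_j .$$

Then $0\preceq\Gamma_j\preceq\mathbf I$. A law with mean $u$ has divergence at least $\|u\|^2/2$ from the standard Gaussian law. Consequently,

$$E\operatorname{tr}\Gamma\le\frac{2I(X_{\mathcal N};M_k\mid\mathcal D)}{|\mathcal N|}\le\frac{2B\log2}{|\mathcal N|}=o(m). \tag{18}$$

The independence noted above gives $E(X_j^T\varepsilon\mid\mathcal D,\zeta,M_k)=\bar X_j^T\varepsilon$. By Jensen's inequality,

$$F_k\le E_\beta(\varepsilon^T\Gamma_j\varepsilon). \tag{19}$$

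Since $\varepsilon=\psi+w$ and $E_\beta\|\psi\|^2=mJ(v)$, we get

$$F_k^{1/2}\le\{mJ(v)\}^{1/2}+\{E_\beta(w^T\Gamma_jw)\}^{1/2}. \tag{20}$$

Let $\nu_1,\dots,\nu_m$ be the eigenvalues of $\Sigma$. The function $x-\log(1+x)$ is nonnegative, and is at least $x/4$ for $x\ge1$. Lemma A3 therefore gives

$$E\sum_l\nu_l\mathbf 1(\nu_l>1/t)\le4m\{\nu-2\iota(t)/t\}+o(m).$$

Separating the eigenvalues at $1/t$, we obtain

$$E(w^T\Gamma w)=E\operatorname{tr}(\Gamma\Sigma)\le t^{-1}E\operatorname{tr}\Gamma+4m\{\nu-2\iota(t)/t\}+o(m).$$

Let $n\to\infty$ and then $t\to0$. By (16) and (18), $E(w^T\Gamma w)=o(m)$, uniformly in $k$. Sum (20) over $k$ by Minkowski's inequality, and apply Markov's inequality to the last term. ∎

### 6.5. Lower bounds in Theorems 1 and 2

Given $\beta$, $j$ and the seed, let $P_\tau$ be the joint law of the messages under $\beta+\tau e_j$.

LEMMA A5. *Fix $\alpha\in(0,1]$. Uniformly over procedures, over $\beta$, $j$ and the seed, over $\tau,\tau'\in[0,\mu]$, and over events $\mathcal E$,*

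$$P_{\tau'}(\mathcal E)\ge P_\tau(\mathcal E)^{1+1/\alpha}\exp\Big\{-\frac{1+\alpha}2(\tau-\tau')^2F-o(n\mu^2)\Big\}.$$

*Proof.* Put $h=\mu\sqrt m$, which tends to zero, and $S=X_j^T\varepsilon$. The log-likelihood ratio of one subset at $\tau$, relative to $0$, differs from $\tau S$ by at most $C\mu^2\|X_j\|^2$. Given $X$, the variable $S$ is sub-Gaussian with variance proxy $C\|X_j\|^2$. Thus every fixed positive or negative moment of the likelihood ratio is eventually bounded. Moreover, the ratio equals $1+\tau S+O(h^2)$ in each fixed $L^q$.

By Jensen's inequality, the likelihood ratio $R_\tau$ of the message has the same properties, with $E(S\mid M_k)$ in place of $S$.

Expand $u^{1+\alpha}u'^{-\alpha}$ about $(1,1)$. The quadratic term is $\alpha(1+\alpha)(u-u')^2/2$. The remainder is at most $C(|u-1|+|u'-1|)^3$ times a fixed power of $\max(u,u',1/u,1/u')$. Since $ER_\tau=ER_{\tau'}=1$, Hölder's inequality gives

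$$E(R_\tau^{1+\alpha}R_{\tau'}^{-\alpha})=1+\tfrac12\alpha(1+\alpha)(\tau-\tau')^2F_k+O(h^3).$$

Multiply over the independent subsets, and note that $Kh^3=o(n\mu^2)$. The claim follows from Hölder's inequality in the form

$$P_\tau(\mathcal E)^{1+\alpha}\le P_{\tau'}(\mathcal E)^\alpha\,E_{\tau'}\{(dP_\tau/dP_{\tau'})^{1+\alpha}\}.\qquad∎$$

*Proof of Theorem 1(ii).* Take $\mu=(1-\delta)\beta_c$. Choose $\phi$ near one, $v$ near $v_{\phi\rho}$, and $\alpha$ small. By Lemma A4, the event

$$(1+\alpha)F\le(1+\delta/2)\,n\mathcal I(\rho) \tag{21}$$

has probability tending to one. Let $\mathcal E=\{\hat\sigma_j\ne0\}$ and

$$\tau=\min\Big\{\mu,\ (1-\delta/2)\sqrt{2\log p/\{n\mathcal I(\rho)\}}\Big\}.$$

Work on the event (21). In the following two cases, $c>0$ may depend on $\alpha$.

If $P_\tau(\mathcal E)\ge1/2$, Lemma A5 gives $P_0(\mathcal E)\ge c\,p^{-1+\delta/2}$.

If $P_\tau(\mathcal E^c)\ge1/2$, then $P_\mu(\mathcal E^c)\ge c\,s^{-1+\delta}$. This is immediate when $\tau=\mu$. When $\tau<\mu$, we have $\log s\ge\delta^2(\log p)/4$ and $\mu-\tau\le(1-\delta)[2\log s/\{n\mathcal I(\rho)\}]^{1/2}$, so it follows from Lemma A5.

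Thus the average of $pP_0(\mathcal E)+sP_\mu(\mathcal E^c)$ over $\beta$, $j$ and the seed tends to infinity. For this it suffices that the probability of (21) be bounded away from zero.

Under the prior on $\beta$, the expected number of false selections is at least $|\mathcal N|\,EP_0(\mathcal E)$. Given $\beta+\mu e_j$, the index $j$ is uniform on $S_0\cup\{j\}$. So under the prior on $\beta+\mu e_j$, the expected number of omissions is at least $s_2EP_\mu(\mathcal E^c)$. Since $|\mathcal N|\sim p$ and $s_2$ is of order $s$, the larger of these two risks tends to infinity. ∎

*Proof of Theorem 1(iii).* Take $\mu=(1-\delta)[2\log p/\{n\mathcal I(\rho)\}]^{1/2}$ and $\mathcal E_j=\{\hat\sigma=\operatorname{sgn}(\beta+\mu e_j)\}$. These events are disjoint in $j$, so $EP_0(\mathcal E_j)\le1/|\mathcal N|$. On (21), Lemma A5 gives

$$P_\mu(\mathcal E_j)^{1+1/\alpha}\le p^{1-\delta}P_0(\mathcal E_j).$$

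Hence $EP_\mu(\mathcal E_j)\to0$. ∎

*Lower bound in Theorem 2.* Fix $\phi<1$ and $\delta\in(0,1)$, and take $\mu=(1-\delta)[2L/\{n\mathcal I(\phi\rho)\}]^{1/2}$. Choose $v$ and $\alpha$ so that (21), with $\mathcal I(\phi\rho)$ in place of $\mathcal I(\rho)$, has probability tending to one.

We may assume that the maximal risk is $O(s\mu^2)$. For $\mathcal E=\{\hat\beta_j>\delta\mu\}$, Markov's inequality then gives $EP_0(\mathcal E)=O(s/p)=O(e^{-L})$. On the event just specified, Lemma A5 gives

$$P_\mu(\mathcal E)^{1+1/\alpha}\le e^{(1-\delta)L}P_0(\mathcal E).$$

Thus $EP_\mu(\mathcal E)\to0$. By the symmetry of $j$ within $S_0\cup\{j\}$, the Bayes risk under $\beta+\mu e_j$ is at least

$$\{1-o(1)\}s_2(1-\delta)^2\mu^2\ \ge\ \{1-o(1)\}(1-\delta)^4\,\frac{2sL}n\,\frac{1-\phi}{\mathcal I(\phi\rho)} .$$

Let $\delta\to0$ and maximize over $\phi$. ∎

Taking $\phi=v=0$ throughout, and letting each message be the whole subset, proves the lower bounds for the entire data.

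### 6.6. Proof of Theorem 3

*Lower bound.* If $\rho=0$, use the bound for the entire data. Otherwise use the prior of Section 6.4.

In linear regression, $w_1$ given $(y_1,\omega_1)$ is normal with variance $\nu=1-J(v)$. Hence $2\iota(t)=\log(1+t\nu)$. Let $\Psi(x)\ge0$ be the gap between $\log(1+tx)$ and its tangent at $x=\nu$. Lemma A3 and $E\operatorname{tr}\Sigma=m\nu$ give $E\sum_l\Psi(\nu_l)=o(m)$.

For each $\delta'>0$ there is a $C'$ such that $|x-\nu|\le\delta'+C'\Psi(x)$ for all $x\ge0$. Therefore

$$E\sum_l|\nu_l-\nu|=o(m).$$

Since $\|E(w\mid\mathcal D)\|^2\le\max_l\nu_l$, we also have $E\|E(w\mid\mathcal D)\|^2=o(m)$. Expanding $\varepsilon=\psi+w$ in (19) now yields

$$EF_k\le mJ(v)+\nu E\operatorname{tr}\Gamma+o(m).$$

The mean squared error per entry of $\bar X_{\mathcal N}$, as an estimate of $X_{\mathcal N}$, is $1-E\operatorname{tr}\Gamma/m$. The Gaussian maximum entropy inequality bounds it below by $4^{-B/(m|\mathcal N|)}$. Thus

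$$EF/n\le1-4^{-R}\{1-J(v)\}+o(1).$$

Choose $\phi$, $v$ and $\alpha$ as before. By Markov's inequality, (21) with $\mathcal I_R$ in place of $\mathcal I(\rho)$ has probability bounded away from zero. This is all that the proof of Theorem 1(ii) requires.

*Upper bound.* Fix $D\in(4^{-R},1)$. Let $\tilde X=\sqrt{1-D}\,X+\sqrt D\,\Xi$, where $\Xi$ is an independent standard Gaussian matrix.

Li and El Gamal (2018) prove that, with shared randomness, the output of a channel with mutual information $I$ bits can be generated exactly at a receiver. A prefix-free message of expected length $I+\log_2(I+1)+O(1)$ suffices. The law of $X$ does not depend on $\beta$, so each subset can convey $\tilde X$ in $\{1+o(1)\}(mp/2)\log_2(1/D)$ bits.

Each subset also sends the following.

1. For every $j$, the numbers $V_j$ and $r_j^T(X_j-\sqrt{1-D}\,\tilde X_j)$, rounded as in Step 2.
2. The vector $y$, and every column $X_l$ with $|X_l^Ty|>\sqrt m/\eta$, together with a $p$-bit list of these columns. The entries are independently and unbiasedly rounded to multiples of $\eta$.

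A column outside $\mathcal A$ is sent with probability at most $C\eta^2$. By Cauchy–Schwarz, these additions cost at most $C\eta\log(1/\eta)mp+o(mp)$ expected bits. The budget is therefore met for small $\eta$.

From the reserved subsets, the center forms $\tilde\beta$ by hard thresholding their analogue of $W$ at a large multiple of $\{\log p/(\eta n)\}^{1/2}$. By Bernstein's inequality, with probability $1-O(p^{-2})$ its support lies in $\mathcal A$ and $\|\tilde\beta-\beta\|=o(1)$. The exceptional event contributes $o(1)$ expected sign errors. Condition on a value of $\tilde\beta$ outside that event.

For each other subset and each $j$, form $y-\sum\tilde\beta_lX_l$ from the rounded values, summing over the transmitted columns $l\ne j$. Rescale it to length $\sqrt m$, unless it is zero, and call it $\tilde r_j$. It involves neither $X_j$ nor $\Xi$.

By Chebyshev's inequality, $\beta_l^2P(X_l\text{ is not sent})\le C/(\eta^2m)$. So the untransmitted part of $\beta$ has norm $o_p(1)$. The columns in $\mathcal A$ form a matrix of operator norm $O_p(\sqrt m)$, and the rounding contributes an error of expected squared length at most $C\eta^2m$. Hence, uniformly over $j$ outside the set $T$ of (13),

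$$E(\tilde r_j^T\varepsilon)/m\ge1-C\eta-o(1).$$

Put $q=\mathcal I(\rho)^{1/2}$ and $\mathcal I'=Dq^2+1-D$. Up to rounding, the center can compute

$$\begin{aligned}U_j'&=q\,r_j^T(X_j-\sqrt{1-D}\,\tilde X_j)+\sqrt{1-D}\,\tilde r_j^T\tilde X_j\\&=X_j^T\{Dq\,r_j+(1-D)\tilde r_j\}+\sqrt{D(1-D)}\,\Xi_j^T(\tilde r_j-q\,r_j).\end{aligned}$$

The squared lengths of the two coefficient vectors sum to $Dq^2\|r_j\|^2+(1-D)\|\tilde r_j\|^2\le m\mathcal I'$. Thus $U_j'/\sqrt{\mathcal I'}$ has the form (11), after conditioning also on the rounding used in $\tilde r_j$.

By Lemma A2 and the bound on $E(\tilde r_j^T\varepsilon)$, its coefficient satisfies $\liminf EQ_j/m\ge\sqrt{\mathcal I'}$, up to a term that vanishes with $\eta$. Use this statistic in place of $U_j$ in Step 3, and repeat the proof of Theorem 1(i). Taking $D$ close to $4^{-R}$ and then $\eta$ small completes the proof. ∎

### 6.7. Proof of Theorem 4

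It suffices to prove Lemma A2 for (6), with right-hand side $\sqrt{1-\phi\rho}$. Section 6.3 then applies unchanged, and $\max_\phi(1-\phi)/(1-\phi\rho)=1$.

Let $X_T$ consist of the columns in $T$, let $\sigma_T$ be the signs of their coefficients, and let $\Pi$ project onto the orthogonal complement of their span. Fix $0<t<\sqrt{1-\phi\rho}$ and put

$$r^0=\lambda_0X_T(X_T^TX_T)^{-1}\sigma_T+t\,\Pi\varepsilon .$$

Since $s/m\to0$, the matrix $X_T^TX_T/m$ approaches the identity in operator norm. Therefore

$$\|r^0\|^2/m=\phi\rho+t^2+o_p(1),\qquad\varepsilon^Tr^0/m=t+o_p(1).$$

In particular, $r^0$ is feasible for (6) with probability tending to one.

We have $X_T^Tr^0=\lambda_0\sigma_T$, and the other columns are independent of $r^0$. Because $E(|G|-\sqrt{2L})_+^2\le e^{-L}$, it follows that $\|\mathsf S(X_{-j}^Tr^0)\|=O_p(\sqrt{ms})=o_p(m)$.

For every $r$,

$$\beta_T^TX^Tr\le\lambda_0\|\beta_T\|_1+(\kappa+1)\|\mathsf S(X_{-j}^Tr)\| ,$$

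while $\beta_T^TX^Tr^0=\lambda_0\|\beta_T\|_1$. Put $u=y-X\beta_T$. Comparing the objective (6) at $r_j$ and at $r^0$ gives $u^Tr_j\ge u^Tr^0-o_p(m)$.

Finally, $\|u-\varepsilon\|=o_p(\sqrt m)$ because $\|\beta_{T^c}\|\to0$. Hence $\varepsilon^Tr_j/m\ge t-o_p(1)$. Take expectations as in Lemma A2, and let $t$ increase to $\sqrt{1-\phi\rho}$. ∎
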